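# The Polynomial Degree of Cluster Recovery: Lower Bounds for Thresholding up to the Spectral Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

In planted clustering, a random graph is generated from hidden clusters, and the task is to recover them. Chen and Xu divided the parameter space into impossible, hard, easy and simple regimes. They conjectured that efficient algorithms fail in the hard regime, and suggested that efficient algorithms form a finer hierarchy. We prove versions of both statements for estimators that threshold polynomials of the adjacency matrix, with arbitrary real coefficients. Cluster labels are independent, and the edge probabilities $p,q$ are within a constant factor of each other and bounded away from one.

1. If $|p-q|/q\le n^{-\Omega(1)}$ and the signal is polynomially below the spectral barrier, thresholding a polynomial of degree $n^{c}$ cannot tell whether two nodes share a cluster. This holds for any number of clusters. Constant-depth circuits with a threshold gate on top then need size $\exp(n^{\Omega(1)})$.
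2. For planted partition with polynomially many clusters, we find the exact degree needed throughout the easy regime, apart from boundary lines. Every integer $D\ge2$ occurs, and the simple regime is the region where the degree is two.

The main tool for the first result is a random restriction theorem for real polynomials on the Boolean cube, with a loss linear in the degree.

## 1 Introduction

We use the model of Chen and Xu [1], with independent labels in place of exactly equal cluster sizes.

**Definition 1 (Planted Clustering).** Let $2\le K\le n/2$ and $rK\le n$. Each of $n$ nodes $a$ independently receives a label $\sigma_a$. It joins each of $r$ clusters with probability $K/n$, and is isolated otherwise. Let $Y_{ab}=1$ if $a$ and $b$ share a cluster, and $Y_{ab}=0$ if not. Given the labels, the edges $A_{ab}$ are independent, with probability $p$ if $Y_{ab}=1$ and $q$ otherwise. The case $rK=n$ is *planted partition*, and $r=1$ is *planted dense subgraph*.

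A *degree-$D$ estimator* has the form $\hat Y_{uv}=\mathbf 1\{f_{uv}(A)>0\}$, where each $f_{uv}$ is a real polynomial of degree at most $D$. Thresholding the number of common neighbors is an example with $D=2$. We ask how large $D$ must be.

The usual low-degree lower bounds do not answer this question. They control means and variances, which can be dominated by rare events that have no effect on the sign of a polynomial.

### 1.1 The Regimes and Their Degrees

Put
$$s=\frac{(p-q)^2}{q},\qquad \theta=\frac{sK^2}{n}.$$
The spectral barrier of [1] is $\theta\approx1$, and the variance barrier is $s\theta\approx1$. Consider planted partition with $s=n^{-\alpha+o(1)}$ and $K=n^{\beta+o(1)}$, where $\alpha>0$ and $1/2<\beta<1$. Assume that $p/q=\Theta(1)$ and that $p,q$ are bounded away from one.

- **The Hard Regime.** No fixed degree suffices. If $|p-q|/q\le n^{-\Omega(1)}$, the degree must be a power of $n$. This covers, for example, $q=1/2$ and $p=1/2+n^{-\alpha/2}$.
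- **The Easy Regime.** It splits into infinitely many bands. In band $D$, counting paths of length $D$ succeeds, and every polynomial of lower degree fails.
- **The Simple Regime.** It is the band $D=2$.

Table 1: The least degree needed for exact recovery in planted partition.

| Regime | Condition | Least degree |
|---|---|---|
| Simple | $\alpha<\beta-\frac12$ | $2$ |
| Easy, band $D\ge3$ | $\frac{D-2}{D-1}<\frac{\alpha}{2\beta-1}<\frac{D-1}{D}$ | $D$ |
| Hard | $2\beta-1<\alpha<\beta$ | unbounded; $n^{\Omega(1)}$ if $p/q=1\pm n^{-\Omega(1)}$ |

**Summary.** For planted partition with $p/q=1\pm n^{-\Omega(1)}$, the spectral barrier separates polynomial size from size $\exp(n^{\Omega(1)})$ in a classical circuit model. No unproved hypothesis is used. We do not prove hardness for all polynomial-time algorithms, and for $p=2q$ our lower bounds cover fixed degrees only.

### 1.2 Related Work

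**Low-degree bounds and reductions.** Schramm and Wein [2] used cumulants to bound the mean squared error of polynomials for planted dense subgraph. Such bounds for block models with many clusters appear in [3, 4], and testing bounds for planted coloring in [5]. They reach the spectral barrier but do not exclude thresholding. Bresler and Jiang [6] give conditional hardness for part of the hard regime with one cluster.

**Thresholded polynomials.** The closest work is by Diakonikolas, Kane, Liu and Pittas [7], who prove lower bounds against polynomial threshold tests for non-Gaussian component analysis. Hsieh et al. [8] derive consequences of low-degree bounds for symmetric polynomials and constant-size subgraph statistics. We know of no earlier bound of either of our two kinds for planted clustering.

**Techniques.** Comparing a polynomial with its derivatives at a random point is an idea from Gaussian space, due to Kane [9] and developed in [7, 10]. On the cube, the restriction lemma of Kabanets, Kane and Lu [11] has a loss at least exponential in the degree.

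We remove this loss for independent restrictions using Lemma 1, the weak form of the Gotsman–Linial conjecture [12]. **That lemma is not ours.** We recall the bound and its operator proof from a 2026 OpenAI preprint. We could not confirm the reference, so we include a full proof.

The proof of Theorem 3 adapts the regularity method of [13]. Path counting is a standard approach to block models [14, 15].

### 1.3 Preliminaries

Throughout, $\Delta=p-q\ne0$, $n$ is large, and for a constant $C_0$,
$$1/C_0\le p/q\le C_0,\qquad \max\{p,q\}\le1-1/C_0. \tag{1}$$
Hence $q_*:=\min\{p,q,1-p,1-q\}=\Theta(q)$. Polynomials are taken to be multilinear, and $\partial_H$ is the mixed partial derivative in a set $H$ of variables.

Fix distinct nodes $u,v$. Let $\mathbb P_1$ and $\mathbb P_0$ be the model conditioned on $Y_{uv}=1$ and on $Y_{uv}=0$. The *advantage* of a test is the absolute difference of its acceptance probabilities under these laws.

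If every pair has advantage $o(1)$, exact recovery with probability $1-o(1)$ is impossible. Indeed, the number $N$ of within-cluster pairs satisfies $\mathbb EN^2=O((\mathbb EN)^2)$. By Cauchy–Schwarz, a failure event of probability $o(1)$ keeps probability $o(1)$ given $Y_{uv}=1$, on average over pairs. It also does so given $Y_{uv}=0$, an event of probability at least $1/2$.

## 2 The Hard Regime and Polynomials of Growing Degree

**Theorem 1.** *For every $\delta>0$ there is $c\in(0,1)$ with the following property. Consider Definition 1 with any $r\ge1$. Assume (1) and*
$$\theta\le n^{-\delta},\qquad |p-q|\le n^{-\delta}q. \tag{2}$$
*Let $f_1,\dots,f_m$ be real polynomials of degree at most $n^c$, with $m\le n^c$. Then every test that depends only on the bits $\mathbf 1\{f_i(A)>0\}$ has advantage at most $n^{-c}$.*

The proof shows that, with high probability, these bits are determined by a part of the noise that is independent of the clusters.

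A *perceptron of depth $h$* is a threshold gate with arbitrary real weights, applied to AND/OR/NOT circuits of depth at most $h$ and unbounded fan-in. Its size is its number of gates.

**Corollary 1.** *Under (1) and (2), for fixed $h$, every perceptron of depth $h$ and size $M\le\exp(n^{c/(3h)})$ has advantage at most $3n^{-c}$.*

*Proof.* By [16], each subcircuit has a random real polynomial of degree $O(\log(Mn))^{2h}$ that agrees with it on any given input with probability at least $1-1/(Mn)$. Substitute these into the top gate. The result is a random polynomial of degree at most $n^c$ whose threshold agrees with the perceptron with probability at least $1-1/n$. Apply Theorem 1 to each realization. ∎

## 3 The Easy Regime and a Path-Counting Algorithm

In this section $rK=n$ and $D$ is fixed.

**Algorithm 1** Path counting, for each pair $u,v$ and $D\ge2$

1. Among the other nodes, fix disjoint sets $L_1,\dots,L_{D-1}$ of size $n'=\lfloor (n-2)/(D-1)\rfloor$. Put $L_0=\{u\}$, $L_D=\{v\}$ and $K'=n'/r$.
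2. Compute
$$T_{uv}=\sum_{a_0\in L_0,\dots,a_D\in L_D}\ \prod_{j=1}^D\left(A_{a_{j-1}a_j}-q-\Delta/r\right).$$
3. Set $\hat Y_{uv}=1$ if and only if $T_{uv}/(\Delta^DK'^{D-1})>1/2-1/r$.

**Theorem 2.** *Fix $D\ge2$ and $\delta>0$. In planted partition under (1), Algorithm 1 outputs $Y$ with probability $1-O(1/n)$ provided $s\theta^{D-1}\ge n^{\delta}$.*

Each output is a threshold of $O(n^{D-1})$ AND gates. Thus perceptrons of polynomial size succeed whenever $\theta\ge n^{\Omega(1)}$, which complements Corollary 1.

**Limits of degree $D$.** No other polynomial of the same degree improves on this condition by a power of $n$.

**Theorem 3.** *Fix $D\ge1$ and $\delta>0$. In planted partition under (1), suppose that*
$$r\ge n^\delta,\qquad s\le n^{-\delta},\qquad s\theta^{D-1}\le n^{-\delta}.$$
*Then the test $\mathbf 1\{f(A)>0\}$ has advantage $o(1)$, uniformly over real polynomials $f$ of degree at most $D$.*

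## 4 The Simple Regime and the Hierarchy Beyond It

Under the scaling of Section 1.1, $s\theta^{D-1}=n^{(D-1)(2\beta-1)-D\alpha+o(1)}$. Theorems 2 and 3 therefore give the following.

**Corollary 2.** *Consider planted partition under (1), with $\beta<1$ and $0<\alpha<2\beta-1$. If $(2\beta-1)/(2\beta-1-\alpha)$ is not an integer, the least degree of an estimator that recovers $Y$ with probability $1-o(1)$ is*
$$\left\lceil\frac{2\beta-1}{2\beta-1-\alpha}\right\rceil .$$

Chen and Xu showed that their counting algorithm stops at the variance barrier. Corollary 2 shows that every quadratic estimator stops there. This barrier is the first of an infinite sequence that accumulates at the spectral barrier.

## 5 Proofs

Section 5.1 shows that a polynomial usually dominates its derivatives in a small random set of variables. Section 5.2 shows that the vector of these derivatives is nearly independent of the clusters. Together these facts determine the sign of the polynomial.

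### 5.1 A Restriction Theorem

Write $z^i$ for $z\in\{\pm1\}^m$ with coordinate $i$ flipped.

**Lemma 1** (see Section 1.2 for credit). *If $g$ has degree at most $D$ and $z$ is uniform, then*
$$I:=\sum_{i=1}^m\mathbb P\left(\mathbf 1\{g(z)>0\}\ne\mathbf 1\{g(z^i)>0\}\right)\le8D\sqrt m .$$

*Proof.* After subtracting a small constant, we may assume $g$ never vanishes. Let $N=2^m$. Let $U_k\subseteq\mathbb R^N$ consist of the functions $|g|^{1/2}h$ with $\deg h\le k$. Let $\Pi_k$ be the orthogonal projection onto $U_k\cap U_{k-1}^\perp$, which has dimension $\binom mk$. Put $M=\sum_k(k-m/2)\Pi_k$, so that $\|M\|_F^2=Nm/4$.

Multiplication by $z_i$ is a symmetric orthogonal matrix $Z_i$ that maps $U_k$ into $U_{k+1}$. Hence $\Pi_jZ_i\Pi_k=0$ for $|j-k|>1$. With the unitary matrix $V=\exp(\mathrm i\pi M/2)$, comparison of blocks gives
$$MZ_i-Z_iM=(VZ_iV^{-1}-V^{-1}Z_iV)/(2\mathrm i).$$
This commutator has operator norm at most one and entries $M_{xy}(y_i-x_i)$. Therefore
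$$|M_{xy}|\le\tfrac12\quad(x\ne y),\qquad \sum_{x,y}\operatorname{dist}(x,y)M_{xy}^2\le Nm/4. \tag{3}$$

Let $\Sigma$ be multiplication by $\operatorname{sign}(g)\prod_iz_i$. Parity is orthogonal to all polynomials of degree below $m$, so $\Pi_j\Sigma\Pi_k=0$ when $j+k<m-D$. Draw $(j,k)$ with probability $\|\Pi_j\Sigma\Pi_k\|_F^2/N$. Both marginals are $\mathrm{Bin}(m,1/2)$. Thus $X=j-m/2$ and $X'=m/2-k$ have the same law, and $X'-X\le D$.

The function $\phi(t)=t|t|$ satisfies $(t-t')^2/2\le|\phi(t)-\phi(t')|\le|t-t'|(|t|+|t'|)$. Hence
$$Q:=\frac{\|M\Sigma+\Sigma M\|_F^2}{N}=\mathbb E(X-X')^2\le4\,\mathbb E(\phi(X')-\phi(X))_+\le4D\sqrt m .$$

Let $a_0,a_1,a_2$ be the sums of $M_{xy}^2/N$ over pairs at distance $0$, $1$ and at least $2$. Let $b$ be the part of $a_1$ from edges on which $g$ changes sign. The diagonal entries of $\Sigma$ agree across such edges, so $4(a_0+b)\le Q$.

Since $a_0+a_1+a_2=m/4$, (3) gives $a_2\le a_0$. Using (3) again,
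$$(m-I)/4\ge a_1-b\ge m/4-2a_0-b\ge m/4-Q/2 .$$
So $I\le2Q$. ∎

For a function $h$ on a cube, put $\nu(h)=\operatorname{Var}(h)/\mathbb Eh^2$, with $0/0=0$. Let $g_{T,x}$ be $g$ with the coordinates outside $T$ fixed to those of $x$. A *$\rho$-random set* contains each coordinate independently with probability $\rho$.

**Theorem 4.** *Let $g$ have degree at most $D$ on $\{\pm1\}^N$, with $D\ge1$. For uniform $x$ and an independent $\rho$-random set $T$,*
$$\mathbb E\,\nu(g_{T,x})\le CD\rho^{1/6},$$
*where $C$ is an absolute constant.*

*Proof.* Let $t=\lfloor\rho^{-1/6}\rfloor$. We may assume $t\ge11D$, since otherwise the claim is trivial. By first conditioning on a restriction of rate $\rho t^6$, we may also assume $\rho=t^{-6}$.

Put $b=t^2$ and $m=t^8$. Draw a uniform map $\pi:[N]\to[m]$, and set
$$T=\pi^{-1}([b]),\qquad G(z)=g\big((x_ez_{\pi(e)})_e\big).$$
Let $G_0$ be $G$ with $z_i=1$ for all $i>b$.

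*Step 1: reduction to $b$ variables.* Condition on $T$ and on $x$ outside $T$, and let $h=g_{T,x}$. The case $h=0$ contributes nothing, so normalize $\mathbb Eh^2=1$.

For a function $\psi$ on $\{\pm1\}^T$, the average of $\psi((x_ez_{\pi(e)})_e)$ over $z$ equals $\sum\hat\psi(H)x^H$. Here the sum is over the sets $H$ that meet each fiber of $\pi$ in an even number of points. A set of size $2k$ has this property with probability at most $(2k-1)!!\,b^{-k}\le(k/b)^k$. So the mean squared distance of this average from $\mathbb E\psi$ is at most
$$\sum_{k\ge1}(k/b)^k\sum_{|H|=2k}\hat\psi(H)^2. \tag{4}$$
For $\psi=h$, this is at most $1/b$.

For $\psi=h^2$ we use hypercontractivity [17]: $\|\varphi\|_P\le(P-1)^{\deg\varphi/2}\|\varphi\|_2$ for $P\ge2$. If $\varphi$ has degree $2k\le2D$ and $\|\varphi\|_2=1$, Hölder's inequality gives
$$\mathbb E[h^2\varphi]\le\|h\|_{2+2k/D}^2\,\|\varphi\|_{1+D/k}\le(e^2D/k)^k .$$
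The inner sum in (4) is therefore at most $(e^2D/k)^{2k}$, and (4) is $O(D^2/b)$.

Let $m_1,m_2$ be the first two moments of $G_0$. Then $m_1^2=m_2(1-\nu(G_0))$, and so
$$\nu(h)\le\nu(G_0)+|m_2-1|+|m_1^2-(\mathbb Eh)^2| .$$
Taking expectations gives $\mathbb E\nu(g_{T,x})\le\mathbb E\nu(G_0)+O(D/t)$.

*Step 2: enlarging the subcube.* The law of $G$ is invariant under permutations and sign changes of its variables. It therefore suffices to fix $G$, and to bound the mean of $\nu$ on a uniformly random $b$-dimensional subcube.

Take a uniform point $z$ and a uniform ordering $i_1,\dots,i_m$ of the variables. Let $E_l$ denote averaging over the variables $i_1,\dots,i_l$. For $l\ge b$, define
$$R_l(z)=\frac{E_l[(G-E_bG)^2](z)}{E_l[G^2](z)}\in[0,1].$$
We must bound $\mathbb ER_b$.

For $y\in[0,1]$, the event $R_l>y$ is the positivity of a polynomial of degree at most $2D$. Integrating Lemma 1 over $y$ gives
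$$\sum_i\mathbb E_z|R_l(z)-R_l(z^i)|\le16D\sqrt m .$$
Passing to $R_{l+1}$ averages the numerator and the denominator over one more variable. Hence $R_{l+1}(z)$ lies between $R_l(z)$ and $R_l(z^{i_{l+1}})$. Since $i_{l+1}$ is uniform among the remaining variables, $\mathbb E|R_{l+1}-R_l|\le32D/\sqrt m$ for $l\le t^3$.

Given the set of the first $t^3$ variables, the first $b$ form a uniform subset of it. This subset meets a given monomial of degree at most $D$ with probability at most $Db/t^3$. By Parseval's identity, $\mathbb ER_{t^3}\le D/t$. Summing the increments gives $\mathbb ER_b\le33D/t$. ∎

**Lemma 2.** *Let $g,x$ be as in Theorem 4, let $S$ be an independent $\rho$-random set, and let $B\ge1$. With probability $1-O(D(BD\rho)^{1/6})$,*
$$\sum_{\emptyset\ne H\subseteq S}B^{|H|}(\partial_Hg(x))^2\le g(x)^2 .$$

*Proof.* We may assume $BD\rho\le1$. Draw a $BD\rho$-random set $T$, and obtain $S$ by keeping each element with probability $1/(BD)$. Condition on $T$ and $h=g_{T,x}$. If $h=0$, both sides vanish. Otherwise the left side has mean
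$$\sum_H\hat h(H)^2\big((1+1/D)^{|H|}-1\big)\le2\operatorname{Var}h .$$

Suppose $\nu(h)\le1/2$. By Markov's inequality, the left side exceeds $(\mathbb Eh)^2/4$ with probability at most $16\nu(h)$. By Chebyshev's inequality, the right side is below this value with probability at most $8\nu(h)$. The failure probability is thus at most $24\nu(h)$, which is also true when $\nu(h)>1/2$. Apply Theorem 4. ∎

### 5.2 The Derivatives Are Nearly Independent of the Clusters

We work under $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$. This changes only the joint law of $(\sigma_u,\sigma_v)$. Put $R=n/K$.

**Free pairs.** Generate $A_e=\mathbf 1\{\omega_e\le q+\Delta Y_e\}$ from independent uniform variables $\omega_e\in[0,1]$. Replace $A_{uv}$ by $\mathbf 1\{\omega_{uv}\le q\}$. This changes any advantage by at most $|\Delta|\le\sqrt s$.

Choose an interval in $[0,1]$ with center $(p+q)/2$ and length $w>|\Delta|$. Let $F$ be the set of pairs $e\ne uv$ for which $\omega_e$ lies in this interval. Then
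$$Z=\big(F,(A_e)_{e\notin F}\big)$$
is independent of the labels. Given $Z$ and the labels, the bits $A_e$ with $e\in F$ are independent. With $\kappa=\Delta/w$, their means and common variance are
$$\mu_e=\frac{1-\kappa}2+\kappa Y_e,\qquad \gamma=\frac{1-\kappa^2}4 .$$
Define
$$\Gamma=\max\ (\Delta^2/w)^l\,(K^2/n)^a .$$
The maximum is over integers $1\le l\le D$ and $0\le a\le l$. For planted partition we restrict it to $a\le l-1$.

**Wick products.** For a set $H$ of pairs, let $W_H$ be the coefficient of $\prod_{e\in H}t_e$ in $e^{t\cdot Y}/\mathbb Ee^{t\cdot Y}$. Multiplying by $\mathbb Ee^{t\cdot Y}$ and comparing coefficients shows that every multilinear $g$ satisfies
$$g(Y)=\sum_H\mathbb E[\partial_Hg(Y)]\,W_H. \tag{5}$$

Let $\Lambda$ be the cumulant generating function of $Y$. The product of two of the generating functions above has mean $\exp(\Lambda(t+t')-\Lambda(t)-\Lambda(t'))$. Hence
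$$\mathbb E[W_HW_{H'}]=\sum_{\mathcal P}\prod_{P\in\mathcal P}\operatorname{cum}(Y_e:e\in P), \tag{6}$$
where $\mathcal P$ ranges over partitions of the disjoint union $H\sqcup H'$ in which every block meets both $H$ and $H'$.

**Lemma 3.** *Suppose $\Gamma\le1$. With probability at least $1-1/n$ over $F$, the following holds for all $1\le k\le D$ and all real $c_H$:*
$$\mathbb E_\sigma\Big(\sum_{H\subseteq F,\,|H|=k}c_H\kappa^kW_H\Big)^2\le\varepsilon_k\sum_Hc_H^2,\qquad \varepsilon_k=(k\log n)^{Ck}\big(\sqrt\Gamma+1/R\big).$$
*Here $C$ is an absolute constant.*

*Proof.* Regard sets of pairs as graphs. For a node set $U\supseteq\{u,v\}$, call $H$ *$U$-admissible* if every component of $H$ meets $U$. For planted partition, require also that every node of $H$ outside $U$ has degree at least two. Write $a(H)=|V(H)\setminus U|$.

*Covariances.* Suppose (6) is nonzero, and put $U=(V(H)\cap V(H'))\cup\{u,v\}$. Then both graphs are $U$-admissible. Indeed, a component that misses $U$ is independent of all the other variables in $H\sqcup H'$. In planted partition, the same holds for an edge that ends at a degree-one node outside $U$. In either case every term of (6) contains a vanishing cumulant.

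Identify $u$ with $v$, and let the rank of a set of pairs be the size of a spanning forest. By removing leaves of this forest one at a time, we see that the product of the corresponding $Y_e$ has mean at most $R^{-\mathrm{rank}}$.

Rank is subadditive, and $H\cup H'$ has rank at least $\max\{a(H)+a(H'),1\}$. Expanding the cumulants in (6) into products of moments therefore gives
$$|\mathbb E[W_HW_{H'}]|\le(2k)^{6k}R^{-\max\{a(H)+a(H'),\,1\}}. \tag{7}$$

*Counting admissible graphs.* For $|U|\le2k+2$, let $N(U)$ be the sum of $\kappa^{2k}R^{-2a(H)}$ over $U$-admissible $H\subseteq F$ with $k$ edges and $a(H)\ge1$.

Put $t=\lceil6k\log n\rceil$. Condition on $E_0\subseteq F$, where $E_0$ is any set of at most $tk$ pairs. Call a node *new* if it lies outside $U\cup V(E_0)$. Suppose $H$ has $a$ new nodes and $l$ edges outside $E_0$. Every edge at a new node is among these $l$ edges. Every new node is connected to $U$, so $a\le l$.

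In planted partition, $a\le l-1$ whenever $l\ge1$. Otherwise the degree condition would force all $l$ edges to join two new nodes, and they would form components that miss $U$.

There are at most $n^a(k\log n)^{O(k)}$ such graphs. Each contributes at most $(\Delta^2/w)^lR^{-2\max\{a,1\}}$ in expectation, because $w\kappa^2=\Delta^2/w$ and $|\kappa|\le1$. Since $n/R^2=K^2/n$, we obtain
$$\mathbb E[N(U)\mid E_0\subseteq F]\le\bar N:=(k\log n)^{O(k)}(\Gamma+R^{-2}).$$
Expanding one factor at a time gives $\mathbb EN(U)^t\le\bar N^t$. By Markov's inequality and a union bound, with probability at least $1-1/n$ we have $N(U)\le e\bar N$ for all $U$ and $k$.

*The quadratic form.* Let $\mathcal H_U$ consist of the $U$-admissible $H\subseteq F$ with $k$ edges and $U\setminus\{u,v\}\subseteq V(H)$. Split $\sum_{H\in\mathcal H_U}|c_H\kappa^k|R^{-a(H)}$ as $x_U+y_U$, where $x_U$ contains the terms with $a(H)=0$. By (7), the left side of the lemma is at most
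$$(2k)^{6k}\sum_U\big(x_U^2/R+2x_Uy_U+y_U^2\big).$$
Cauchy–Schwarz gives
$$x_U^2\le(2k+2)^{2k}\sum_{H\in\mathcal H_U}c_H^2,\qquad y_U^2\le N(U)\sum_{H\in\mathcal H_U}c_H^2 .$$
Each $H$ belongs to at most $4^k$ of the families $\mathcal H_U$, and the claim follows. ∎

For a polynomial $h$ of degree at most $D$ in the variables $F$, define
$$J(y)=(\partial_Hh(y))_{H\subseteq F},\qquad \bar J=\mathbb E_\sigma J(\mu),\qquad \|J\|_B^2=\sum_HB^{|H|}J_H^2 .$$

**Lemma 4.** *If $F$ satisfies Lemma 3, then for every such $h$ and every $B>0$,*
$$\big(\mathbb E_\sigma\|J(\mu)-\bar J\|_B^2\big)^{1/2}\le\|\bar J\|_B\sum_{k=1}^D\sqrt{\varepsilon_k(D/B)^k}.$$

*Proof.* By (5),
$$J_G(\mu)-\bar J_G=\sum_{\emptyset\ne H\subseteq F\setminus G}\bar J_{G\cup H}\,\kappa^{|H|}W_H .$$
By Lemma 3, the part with $|H|=k$ has mean squared norm at most
$$\varepsilon_k\sum_GB^{|G|}\sum_{H\subseteq F\setminus G,\,|H|=k}\bar J_{G\cup H}^2\le\varepsilon_k\binom DkB^{-k}\|\bar J\|_B^2 .$$
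Sum over $k$ using the triangle inequality. ∎

### 5.3 Proof of Theorem 1

Take
$$D=\lfloor n^c\rfloor,\qquad \rho=n^{-\delta/2},\qquad B=n^{\delta/4},\qquad w=\rho q_* .$$
By (2), $w>|\Delta|$ and $s\le n^{-2\delta}$. Both $\Delta^2/w=O(s/\rho)$ and $(\Delta^2/w)K^2/n=O(\theta/\rho)$ are at most one, so $\Gamma\le1$.

Fix $f=f_i$. Let $h$ be $f$ with the variables outside $F$ fixed by $Z$. Its mean derivative vector $\bar J$ is a function of $Z$ alone.

*The derivative vector concentrates.* Suppose $F$ satisfies Lemma 3. If $c$ is small in terms of $\delta$, then $\varepsilon_kD^k\le B^{k/2}$ for all $k\le D$. The sum in Lemma 4 is then at most $2B^{-1/4}$.

Given $Z$ and the labels, expansion around $\mu$ gives
$$\mathbb E\|J(A_F)-J(\mu)\|_B^2=\sum_H\big((B+\gamma)^{|H|}-B^{|H|}\big)J_H(\mu)^2\le\frac DB\|J(\mu)\|_B^2 .$$
Combine the two estimates and apply Markov's inequality. With probability $1-O(B^{-1/2}+1/n)$,
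$$\|J(A_F)-\bar J\|_B\le\tfrac13\|\bar J\|_B. \tag{8}$$

*The value dominates the derivatives.* Condition on the labels, and let $P_e\in\{p,q\}$ be the probability of edge $e$. Call $e$ *fair* if $|\omega_e-P_e|\le q_*$. Condition also on the set of fair pairs and on the bits of all other pairs.

The fair bits are now independent and uniform. The set $S=\{e:|\omega_e-P_e|\le\rho q_*\}$ is a $\rho$-random subset of the fair pairs, independent of their bits. The interval defining $F$ has length $\rho q_*$ and contains $P_e$, so $F\subseteq S$.

Apply Lemma 2 with $4B$ in place of $B$, to account for the change from $\pm1$ to $0/1$ variables. With probability $1-O(D^{7/6}n^{-\delta/24})$,
$$\|J(A_F)\|_B^2\le2f(A)^2. \tag{9}$$

*The sign is determined by $Z$.* When (8) and (9) hold,
$$|f(A)|\ge\tfrac{\sqrt2}3\|\bar J\|_B,\qquad |f(A)-\bar J_\emptyset|\le\tfrac13\|\bar J\|_B .$$
Hence $\mathbf 1\{f(A)>0\}=\mathbf 1\{\bar J_\emptyset>0\}$. This includes the case $\bar J=0$, where both numbers vanish.

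For small $c$, the exceptional probability is at most $n^{-3c}$ under $\mathbb P$, and at most twice that under $\mathbb P_0$ or $\mathbb P_1$. By a union bound, all $m$ bits agree with functions of $Z$, except with probability $2n^{-2c}$ under either law. Since $Z$ has the same law in both cases, the advantage is at most $4n^{-2c}+\sqrt s\le n^{-c}$. ∎

### 5.4 Proof of Theorem 2

Here $\lesssim$ hides powers of $\log n$. By (1), $s=O(|\Delta|)=O(q)$. The hypothesis therefore gives $\theta\ge n^{\Omega(1)}$. Also $Kq\gtrsim Ks=r\theta$ and $K|\Delta|=\sqrt{\theta nq}\ge\sqrt\theta$.

Fix $u,v$ and condition on the labels. Except with probability $O(n^{-4})$, every cluster has $K'+O(\sqrt{K\log n})$ nodes in each of $L_1,\dots,L_{D-1}$.

Let $x_0(u)=1$. For $b\in L_{j+1}$ and $i\in[r]$, define
$$x_{j+1}(b)=\sum_{a\in L_j}(A_{ab}-q-\Delta/r)\,x_j(a),\qquad X_j(i)=\sum_{a\in L_j}\big(\mathbf 1\{\sigma_a=i\}-1/r\big)x_j(a).$$
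Then $T_{uv}=x_D(v)$ and
$$x_{j+1}(b)=\Delta X_j(\sigma_b)+(\Xi_jx_j)(b). \tag{10}$$
The matrix $\Xi_j$ has independent centered entries, bounded by one and with variance $O(q)$. It is independent of $x_j$.

The scalar and matrix Bernstein inequalities [18] give the following, with total failure probability $O(n^{-4})$:

- $\|\Xi_j\|\lesssim\sqrt{nq}$;
- the sum of $\Xi_jx_j$ over any one cluster has absolute value $\lesssim\sqrt{Kq}\,\|x_j\|_2$;
- $\|\Xi_jx_j\|_\infty\lesssim\sqrt q\,\|x_j\|_2+\|x_j\|_\infty$.

Put
$$\xi_j=\frac{X_j}{(K'\Delta)^j},\qquad y_j=\frac{\|x_j\|_2}{|K'\Delta|^j},\qquad z_j=\frac{\|x_j\|_\infty}{|\Delta|\,|K'\Delta|^j}.$$
For $j\le D-2$, equation (10) and these bounds imply
$$\|\xi_{j+1}-\xi_j\|_2+y_{j+1}\lesssim\frac{\|\xi_j\|_2}{\sqrt K}+\frac{y_j}{\sqrt\theta},\qquad z_{j+1}\lesssim\frac{\|\xi_j\|_2+y_j/\sqrt s+z_j}{K|\Delta|}.$$
Initially $\|\xi_0\|_2\le1$, $y_0=1$ and $z_0=1/|\Delta|$. By induction, for $j\le D-1$ we have $\|\xi_j-\xi_0\|_2=o(1)$ and
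$$y_j\lesssim K^{-1/2}+\theta^{-j/2},\qquad z_j\lesssim\theta^{-1/2}+(s\theta^j)^{-1/2}+\frac1{|\Delta|(K|\Delta|)^j}.$$

Since $|\Delta|(K|\Delta|)^j\gtrsim s\theta^j$, both $y_{D-1}/\sqrt s$ and $z_{D-1}$ are $n^{-\Omega(1)}$. A last use of (10) gives
$$T_{uv}/(\Delta^DK'^{D-1})=\xi_0(\sigma_v)+o(1)=Y_{uv}-1/r+o(1).$$
A union bound over pairs completes the proof. ∎

### 5.5 Proof of Theorem 3

Take $w=|\Delta|+2q_*=\Theta(q)$. Then $\gamma$ is bounded below and $\Gamma=O(n^{-\delta})$. Condition on a value of $Z$ for which $F$ satisfies Lemma 3, and use the norm $\|\cdot\|=\|\cdot\|_\gamma$.

By Lemma 4, there is $\eta=n^{-\Omega(1)}$ such that every $h$ of degree at most $D$ satisfies
$$\mathbb E\|J(\mu)-\bar J\|^2\le\eta^2\|\bar J\|^2. \tag{11}$$
The top-degree coefficients show that $\bar J=0$ only if $h=0$.

Fix $\tau>0$. Call $h$ *regular* if $\sum_{H\ni e}\gamma^{|H|}\bar J_H^2\le\tau\|\bar J\|^2$ for every $e$.

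*Regular polynomials have small advantage.* This is clear for $h=0$, so normalize $\|\bar J\|=1$. Given the labels, the variables $\zeta_e=(A_e-\mu_e)/\sqrt\gamma$ are independent and bounded, with mean zero and variance one. Put
$$Q(\zeta)=\sum_H\gamma^{|H|/2}\bar J_H\zeta^H .$$
By (11), $\mathbb E(h(A_F)-Q(\zeta))^2\le2\eta^2$ under either hypothesis. The polynomial $Q$ has second moment one and influences at most $\tau$, and its coefficients do not depend on the labels.

Let $\mathbf g$ be a standard Gaussian vector. The invariance principle [19] gives, conditionally on the labels,
$$|\mathbb E\Psi(Q(\zeta))-\mathbb E\Psi(Q(\mathbf g))|=O(\|\Psi'''\|_\infty\sqrt\tau)$$
for smooth $\Psi$. The Carbery–Wright inequality [20] gives $\mathbb P(|Q(\mathbf g)|\le y)=O(y^{1/D})$.

Smooth the step function at scale $y=\tau^{1/12}$. Both $\mathbb P_0(h>0)$ and $\mathbb P_1(h>0)$ are then within $O(\tau^{1/(12D)})+o(1)$ of $\mathbb P(Q(\mathbf g)>0)$.

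*Fixing a bit moves toward regularity.* For $h\ne0$, define
$$\ell(h)=\sum_H|H|\gamma^{|H|}\bar J_H^2\big/\|\bar J\|^2\in[0,D].$$
Suppose $e$ violates regularity. Let $\pi=(1-\kappa)/2$, and write $h=h_0+(A_e-\pi)h_1$, where $h_0,h_1$ do not involve $A_e$. Denote their derivative vectors by $J^0,J^1$. For $e\notin H$,
$$\bar J_{H\cup e}=\bar J^1_H,\qquad \bar J_H=\bar J^0_H+\kappa\,\mathbb E[Y_eJ^1_H(\mu)].$$
We have $\mathbb EY_e=1/r$ and $\gamma\|\bar J^1\|^2\le\|\bar J\|^2$. By Cauchy–Schwarz and (11), the last terms form a vector of norm $O(r^{-1/2})\|\bar J\|$.

Now fix $A_e$ to a $\mathrm{Bernoulli}(\pi)$ value $a$. The new mean derivative vector is $\bar J^0+(a-\pi)\bar J^1$. On average over $a$, its squared norm is $(1+o(1))\|\bar J\|^2$. The numerator of its $\ell$ is, on average, at most $(\ell(h)-\tau+o(1))\|\bar J\|^2$. So some value of $a$ gives a nonzero polynomial with $\ell\le\ell(h)-\tau/2$.

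*Conclusion.* Start with $f$ restricted by $Z$. While the current polynomial is not regular, take its first violating pair $e$ and substitute the bit $\mathbf 1\{\omega_e\le q\}$. These bits are independent $\mathrm{Bernoulli}(\pi)$ variables, independent of the labels.

From any state, some sequence of at most $2D/\tau+1$ answers leads to a regular polynomial. Each answer has probability bounded below. Hence there is a constant $L=L(\tau,D,C_0)$ such that the process stops within $L$ steps with probability at least $1-\tau$.

The first $L$ substituted bits equal the true edges unless one of the chosen pairs has $Y_e=1$. This has probability at most $L/r$. Conditioning on the process leaves the law of the labels and of the unexamined bits unchanged. The bound for regular polynomials thus shows that the advantage of $f$ is $O(\tau^{1/(12D)})+o(1)$. Let $n\to\infty$ and then $\tau\to0$. ∎
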